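\documentclass[a4paper,12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Regularized Proximal Newton Method without Rejected Steps for Convex and Weakly Convex Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We show that the regularized proximal Newton method for minimizing $f+\varphi$, with $f$ smooth and weakly convex and $\varphi$ convex, can be globalized by the choice of the regularization parameter alone. One subproblem is solved inexactly per iteration, and its solution always becomes the next iterate. Our rule needs no problem constants, no global Lipschitz condition and no bounded sublevel set. If the objective is bounded below, a subsequence of the residuals tends to zero. If $f$ is convex and a minimizer exists, no function values are needed, and the iterates converge to a minimizer along a path of finite length. In this case, with exact Hessians and one fixed parameter setting, the best objective gap is $o(k^{-2})$ if $\nabla^2f$ is locally Lipschitz and $o(k^{-3})$ if $\nabla^3f$ is locally Lipschitz. Under either condition, a local Lipschitzian error bound gives quadratic convergence of the residuals. Weak convexity cannot be dropped: every deterministic rule that accepts all steps fails on some coercive $C^\infty$ function.

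\section{Introduction}

This paper concerns the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n} F(x):=f(x)+\varphi(x)
\end{equation}
under the following standing conditions.

\begin{assumption}\label{ass:general}
\begin{enumerate}[(a)]
\item $f\colon\R^n\to\R$ is continuously differentiable and weakly convex, i.e., $f+\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma\ge0$.
\item $\varphi\colon\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex.
\item $F^*:=\inf F>-\infty$.
\end{enumerate}
\end{assumption}

\noindent
The constant $\gamma$ need not be known, and we take $\gamma=0$ if $f$ is convex. There is no upper bound on the curvature of $f$ or on the growth of its derivatives.

At an iterate $x^k$, a regularized proximal Newton method approximately minimizes
\begin{equation}\label{subproblem}
\hat q_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle x-x^k,(H_k+\mu_kI)(x-x^k)\rangle+\varphi(x),
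\end{equation}
where $H_k\succeq0$ is the Hessian or a substitute for it, and $\mu_k>0$. Vom Dahl and Kanzow \cite{vDK} showed that adapting $\mu_k$ can replace a line search, even if $\nabla f$ is not globally Lipschitz and $F$ is not coercive. Their method still searches, however. A trial point that fails a test is discarded, and \eqref{subproblem} is solved again with a larger $\mu_k$. In their image restoration experiment, they observe that unsuccessful iterations hurt their method more than its line search competitor.

We ask whether the choice of $\mu_k$ suffices when \emph{every} step is accepted. Without a global Lipschitz condition, an arbitrarily short step can raise $F$ by an arbitrarily large amount, so sublevel sets no longer confine the iterates. One could take $\mu_k$ so large that the iteration becomes essentially a gradient method. The difficulty is to obtain stability while keeping the rates of a second-order method.

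\subsection{Related Work}

Superlinear convergence of regularized proximal Newton methods under error bounds was established in \cite{YZS,MYZZ} for convex $f$ and in \cite{LPWY,vDK} for nonconvex $f(x)=\psi(Ax-b)$. Lee and Wright \cite{LW} recently refined this local theory. All these papers globalize the method by a line search or by rejecting steps.

For convex problems with a Lipschitz Hessian and a bounded sublevel set, Mishchenko \cite{Mis} and Doikov and Nesterov \cite{DN} obtained the $O(k^{-2})$ rate of cubic regularization \cite{NP} by taking $\mu_k$ proportional to the square root of the gradient norm. They need either the Lipschitz constant or a backtracking loop. The super-universal method of Doikov, Mishchenko and Nesterov \cite{DMN} uses backtracking to adapt to the H\"older continuity of the second or third derivative, with rates up to $O(k^{-3})$, again on a bounded sublevel set. It is the closest benchmark for our rates. Doikov \cite{Doi} proved a global linear rate for quasi-self-concordant $f$, and Semenov, Jaggi and Doikov \cite{SJD} treat such classes together through the radius on which the gradient model is accurate.

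Among first-order methods, the step size rule of Malitsky and Mishchenko \cite{MM} accepts every step and converges on convex functions with a locally Lipschitz gradient; see \cite{LTSP} for the composite case. Mishchenko \cite{Mis} proposed a Newton analogue, AdaN+, as a heuristic. Example~\ref{ex:cycle} shows that it can cycle. Second-order methods without an acceptance test have been analyzed under global Lipschitz conditions \cite{GJT,JKJSM,MT}. Extragradient and accelerated schemes \cite{SS,MS,CHJJS} have strong guarantees, including rates better than ours, but they add further steps to the basic iteration. We know of no earlier rule for \eqref{subproblem} that accepts every step and attains second-order global rates under local smoothness alone.

\subsection{Our Contributions}

Algorithm~\ref{alg} maintains a subgradient $w^k\in\partial F(x^k)$ and sets
\[
\mu_k=\nu_k\max\{\|w^k\|,\|w^k\|^\delta\},\qquad \delta\in(0,1].
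\]
If the model turns out to be inaccurate, the step is kept and $\nu_k$ is doubled. The accuracy that we demand tightens with the length of the path travelled so far. Together, these two devices make the total deviation from a proximal point iteration finite, whatever $f$ is. For any $\nu_0>0$, we obtain the following results.

\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:general}, $\liminf_k\|w^k\|=0$ for all matrices $H_k\succeq0$ that are bounded when the iterates are (Theorem~\ref{thm:liminf}).
\item If, in addition, $f$ is convex and a minimizer exists, the iterates stay in an explicit ball and converge to a minimizer along a path of finite length (Theorems~\ref{thm:convex} and \ref{thm:length}). Finite length also holds for weakly convex $f$ if $F$ is subanalytic, level-bounded and continuous on a closed domain (Theorem~\ref{thm:subanalytic}).
\item In the convex case of (ii), with exact Hessians and $\delta=1$, we recover all the rates of \cite{DMN} between $k^{-1}$ and $k^{-3}$ for the best iterate. Only H\"older constants on a ball enter. Our bound contains either a dimension-dependent constant or a logarithmic factor, whichever is smaller. For quasi-self-concordant $f$, the residuals converge superlinearly without an error bound (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}).
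\item Suppose that the path has finite length, and that near its limit the Hessian is Lipschitz, $H_k$ is sufficiently accurate, and an error bound of order $q\in[\delta,1]$ with $q+\delta>1$ holds. Then $\|w^k\|\to0$ with Q-order at least $q+\delta$ (Theorem~\ref{thm:local}).
\item Without weak convexity, no deterministic rule that accepts every step achieves (i) (Theorem~\ref{thm:impossible}). Rejected steps are therefore unavoidable for this iteration on the full problem class of \cite{vDK}.
\end{enumerate}

\subsection{Notation}

We use the Euclidean norm and the norms it induces on matrices and trilinear forms. The closed ball with center $z$ and radius $R$ is $B_R(z)$. We write $t_+:=\max\{t,0\}$, and $\log$ is the natural logarithm. A function is level-bounded if all its sublevel sets are bounded.

\section{Preliminaries}

The limiting subdifferential of $F$ is $\partial F=\nabla f+\partial\varphi$, and its graph is closed. Let $S^*:=\{x\mid 0\in\partial F(x)\}$. For convex $f$, this is the set of minimizers. Assumption~\ref{ass:general} gives
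\begin{equation}\label{eq:weak}
F(x)\le F(z)+\langle w,x-z\rangle+\tfrac\gamma2\|x-z\|^2\qquad\text{for all } w\in\partial F(x),\ z\in\R^n.
\end{equation}
The residual used in \cite{vDK} is $r(x):=x-\prox_\varphi(x-\nabla f(x))$. If $w\in\partial F(x)$, then $x=\prox_\varphi(x+w-\nabla f(x))$. Since $\prox_\varphi$ is nonexpansive,
\begin{equation}\label{eq:rw}
\|r(x)\|\le\|w\|\qquad\text{for all }w\in\partial F(x).
\end{equation}
Thus our upper bounds on $\|w^k\|$ also apply to $\|r(x^k)\|$.

We need two results from the literature. Points $P_0,\dots,P_N$ in a space with norm $|\cdot|$ are \emph{self-contracted} if $|P_{k+1}-P_j|\le|P_k-P_j|$ for all $k<j$.

\begin{theorem}[Stepanov and Teplitskaya \cite{ST}]\label{thm:ST}
For every finite-dimensional normed space there is a constant $K$ such that all self-contracted points $P_0,\dots,P_N$ satisfy $\sum_{k<N}|P_{k+1}-P_k|\le K|P_0-P_N|$.
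\end{theorem}

\noindent
We denote by $K_n\ge1$ such a constant for $\R^n\times\R$ with the norm $\|x\|+|t|$.

\begin{theorem}[Bolte, Daniilidis and Lewis {\cite[Theorem 3.1]{BDL}}]\label{thm:BDL}
Let $F$ be subanalytic, with closed domain, and continuous on its domain. For each $\bar x\in S^*$ there are $\vartheta\in(0,1)$ and $C>0$ such that $|F(x)-F(\bar x)|^\vartheta\le C\|w\|$ for all $x$ near $\bar x$ and all $w\in\partial F(x)$.
\end{theorem}

\section{The Algorithm and its Basic Properties}

Throughout, the matrices $H_k$ are symmetric and positive semidefinite, and $\{H_k\}$ is bounded whenever $\{x^k\}$ is bounded. This covers the Hessian of a convex $C^2$ function, the convexified Hessian of \cite{LPWY,vDK}, and bounded positive semidefinite quasi-Newton matrices.

\begin{algorithm}[H]
\caption{Regularized proximal Newton method without rejected steps}\label{alg}
\begin{algorithmic}[1]
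\State Choose $\nu_0>0$, $\delta\in(0,1]$, a point $x^0$ and $w^0\in\partial F(x^0)$. Set $\ell_0:=0$.
\For{$k=0,1,2,\dots$, as long as $w^k\neq0$}
\State Set $\mu_k:=\nu_k\max\{\|w^k\|,\|w^k\|^\delta\}$ and $\theta_k:=\frac14(1+\nu_0\ell_k)^{-2}$.
\State Find $x^{k+1}=x^k+d^k$ and $v^k\in\partial\hat q_k(x^{k+1})$ with $\|v^k\|\le\theta_k\mu_k\|d^k\|$.\label{line:solve}
\State Set $e^k:=\nabla f(x^{k+1})-\nabla f(x^k)-H_kd^k$.
\State Set $w^{k+1}:=v^k+e^k-\mu_kd^k$ and $\ell_{k+1}:=\ell_k+\|d^k\|$.
\State Set $\nu_{k+1}:=\nu_k$ if \eqref{T1} and \eqref{T2} hold, and $\nu_{k+1}:=2\nu_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
The two tests are
\begin{align}
\|e^k\|&\le\theta_k\mu_k\|d^k\|,\tag{T1}\label{T1}\\
F(x^k)-F(x^{k+1})&\ge\tfrac14\mu_k\|d^k\|^2.\tag{T2}\label{T2}
\end{align}
We call iteration $k$ \emph{accurate} if both hold and \emph{inaccurate} otherwise, and we write $\cA$ and $\cI$ for the two index sets. The tests have no influence on $x^{k+1}$. Relative error conditions of the type \eqref{T1} are familiar from inexact proximal point methods \cite{Roc,SS}.

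For any $y\in\R^n$, one may start from $x^0=\prox_\varphi(y)$ and $w^0=\nabla f(x^0)+y-x^0$. The exact minimizer of $\hat q_k$ satisfies line~\ref{line:solve} with $v^k=0$. If $x^k\notin S^*$, this minimizer differs from $x^k$, so every inner solver that drives a subgradient of $\hat q_k$ to zero meets the criterion after finitely many steps.

From now on we assume that the algorithm does not stop. Then $w^k\ne0$ for all $k$, and also $d^k\neq0$, because $d^k=0$ would give $w^{k+1}=0$. We put $\omega_k:=1+\nu_0\ell_k$ and $\ell_\infty:=\sum_k\|d^k\|$.

\begin{lemma}\label{lem:basic}
For all $k$, we have $w^k\in\partial F(x^k)$, and the following statements hold.
\begin{enumerate}[(a)]
\item $\langle d^k,H_kd^k\rangle\le\|w^k\|\|d^k\|$, \ $\mu_k\|d^k\|\le\frac43\|w^k\|$, \ and $\|d^k\|\le\frac{4}{3\nu_k}$.
\item $\|w^{k+1}\|\le\frac54\mu_k\|d^k\|+\|e^k\|$.
\item $F(x^{k+1})-F(x^k)\le\|e^k\|\|d^k\|+\big(\frac\gamma2-\frac34\mu_k\big)\|d^k\|^2$.
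\item If $\mu_k\ge2\gamma$, then \eqref{T1} implies \eqref{T2}.
\item If $k\in\cA$, then $\|w^{k+1}\|\le\frac32\mu_k\|d^k\|$ and $F(x^k)-F(x^{k+1})\ge\frac16\|w^{k+1}\|\|d^k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion $v^k\in\partial\hat q_k(x^{k+1})$ means that
\begin{equation}\label{eq:subgrad}
v^k-\nabla f(x^k)-(H_k+\mu_kI)d^k\in\partial\varphi(x^{k+1}).
\end{equation}
Adding $\nabla f(x^{k+1})$ gives $w^{k+1}\in\partial F(x^{k+1})$. Since $w^k-\nabla f(x^k)\in\partial\varphi(x^k)$, the monotonicity of $\partial\varphi$ and $\theta_k\le\frac14$ yield
\[
\langle d^k,H_kd^k\rangle+\mu_k\|d^k\|^2\le\langle v^k-w^k,d^k\rangle\le\tfrac14\mu_k\|d^k\|^2+\|w^k\|\|d^k\|.
\]
Together with $\mu_k\ge\nu_k\|w^k\|$, this proves (a). The definition of $w^{k+1}$ gives (b) and $\langle w^{k+1},d^k\rangle\le\|e^k\|\|d^k\|-\frac34\mu_k\|d^k\|^2$. Hence (c) follows from \eqref{eq:weak}. Under \eqref{T1}, the right-hand side of (c) is at most $-\frac12(\mu_k-\gamma)\|d^k\|^2$, which proves (d). Finally, (e) follows from (b), \eqref{T1} and \eqref{T2}.
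\end{proof}

\noindent
By (d), test \eqref{T2} can be omitted for convex $f$, and the method then uses no function values. By (a), if $k$ is the $j$-th inaccurate iteration, then
\begin{equation}\label{eq:geometric}
\|d^k\|\le\frac{4}{3\nu_k}=\frac{8}{3\nu_0}\,2^{-j}.
\end{equation}
The next lemma is the source of stability. Its proof uses no bound on $f$ or $H_k$.

\begin{lemma}\label{lem:drift}
Put $\xi_k:=2\theta_k\|d^k\|$ for $k\in\cA$ and $\xi_k:=\|d^k\|$ for $k\in\cI$. Then $\sum_k\xi_k\le4/\nu_0$, and
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|\le\|x^k-z\|+\xi_k\qquad\text{whenever }\langle w^{k+1},x^{k+1}-z\rangle\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(a) gives $\omega_{k+1}\le\omega_k+\frac43\le\frac73\omega_k$. Therefore
\[
2\theta_k\|d^k\|=\frac{\omega_{k+1}-\omega_k}{2\nu_0\omega_k^2}\le\frac{7}{6\nu_0}\Big(\frac1{\omega_k}-\frac1{\omega_{k+1}}\Big).
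\]
With \eqref{eq:geometric}, we obtain $\sum_k\xi_k\le(\frac76+\frac83)/\nu_0\le4/\nu_0$.

For $k\in\cI$, \eqref{eq:fejer} is the triangle inequality. For $k\in\cA$, let $y:=x^{k+1}+w^{k+1}/\mu_k$. The condition on $z$ gives $\|x^{k+1}-z\|\le\|y-z\|$, and $\|y-x^k\|=\|v^k+e^k\|/\mu_k\le\xi_k$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that $\{x^k\}$ is bounded. Then there is $C$ with $F(x^{k+1})-F(x^k)\le C\|d^k\|$ for all $k$. Moreover, $\{F(x^k)\}$ converges and $\sum_{k\in\cA}\big(F(x^k)-F(x^{k+1})\big)<\infty$.
\end{lemma}

\begin{proof}
The sequences $\{e^k\}$ and $\{d^k\}$ are bounded, so Lemma~\ref{lem:basic}(c) gives the first claim. The objective can increase only for $k\in\cI$, and by \eqref{eq:geometric} its total increase is finite. As $F$ is bounded below, its total decrease is finite too.
\end{proof}

\section{Global Convergence Results}

We begin with the weakly convex case. After an inaccurate iteration, $F$ may be very large. The proof shows that the iterates then stay close to the starting point of that iteration until $F$ has almost returned to its former value.

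\begin{theorem}\label{thm:liminf}
Under Assumption~\ref{ass:general}, every iterate lies within distance $4/\nu_0$ of the set $\{x\mid F(x)\le F(x^0)+25\gamma/\nu_0^2\}$, and $\liminf_{k\to\infty}\|w^k\|=0$.
\end{theorem}

\begin{proof}
We select certain indices, called anchors. The first anchor is $0$. The successor of an anchor $a\in\cA$ is $a+1$. The successor of an anchor $a\in\cI$ is the first $b>a$ with $\langle w^b,x^b-x^a\rangle<0$. If there is no such index, then $a$ is the last anchor and we put $b:=\infty$.

Let $a\in\cI$ be an anchor and $\zeta_a:=\sum_{a\le k<b}\xi_k$. Applying \eqref{eq:fejer} with $z=x^a$ gives $\|x^j-x^a\|\le\zeta_a$ for $a\le j<b$. Thus every iterate is within $4/\nu_0$ of an iterate whose index is an anchor. If $b<\infty$, Lemma~\ref{lem:basic}(a) and \eqref{eq:weak} give
\[
\|x^b-x^a\|\le\zeta_a+\frac{4}{3\nu_a},\qquad F(x^b)\le F(x^a)+\frac\gamma2\|x^b-x^a\|^2.
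\]
By Lemma~\ref{lem:drift} and \eqref{eq:geometric}, these distances sum to at most $7/\nu_0$ over all anchors in $\cI$. Hence the total increase of $F$ along the anchors is at most $25\gamma/\nu_0^2$. This proves the first claim. It also shows that the total decrease of $F$ along the anchors is finite.

Suppose now that $\|w^k\|\ge\varepsilon>0$ for all $k$. Lemma~\ref{lem:basic}(e) gives
\begin{equation}\label{eq:eps}
F(x^k)-F(x^{k+1})\ge\tfrac\varepsilon6\|d^k\|\qquad\text{for all }k\in\cA.
\end{equation}
So the distances between consecutive anchor points are summable, and $\{x^k\}$ is bounded. Lemma~\ref{lem:bounded}, \eqref{eq:eps} and \eqref{eq:geometric} now give $\ell_\infty<\infty$. Consequently, $\{x^k\}$ converges, $e^k\to0$, and $\inf_k\theta_k>0$.

If \eqref{T1} fails, Lemma~\ref{lem:basic}(b) gives $\varepsilon\le\big(1+\frac5{4\theta_k}\big)\|e^k\|$. This can happen only finitely often. If only \eqref{T2} fails, then $\nu_k\varepsilon\le\mu_k<2\gamma$. This also happens only finitely often, since $\nu_k$ is doubled each time. Thus all large $k$ are accurate, and $\nu_k$ is eventually a constant $\nu$. For large $k$,
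\[
\|w^{k+1}\|\le\tfrac32\nu\max\{1,\varepsilon^{\delta-1}\}\|d^k\|\|w^k\|\le\tfrac12\|w^k\|,
\]
which contradicts $\|w^k\|\ge\varepsilon$.
\end{proof}

\noindent
For convex $f$ with $S^*\neq\emptyset$, let $z^*$ be the minimizer nearest to $x^0$, and put
\begin{equation}\label{eq:R}
R:=\|x^0-z^*\|+4/\nu_0.
\end{equation}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:general} hold with convex $f$. Then $\liminf_kF(x^k)=F^*$. If $S^*\ne\emptyset$, then all iterates lie in $B_R(z^*)$, they converge to a minimizer, and $F(x^k)\to F^*$.
\end{theorem}

\begin{proof}
Suppose that $F(z)<\liminf_kF(x^k)$ for some $z$. By \eqref{eq:weak}, the condition in \eqref{eq:fejer} holds for all large $k$, so $\{x^k\}$ is bounded. Then $F(x^k)-F(z)\le\|w^k\|\|x^k-z\|$ contradicts Theorem~\ref{thm:liminf}.

For $z\in S^*$, \eqref{eq:fejer} holds for all $k$. Hence $\|x^k-z\|\le\|x^0-z\|+4/\nu_0$, and $\{\|x^k-z\|\}$ converges. By Theorem~\ref{thm:liminf}, some accumulation point belongs to $S^*$. Taking it as $z$ shows that the whole sequence converges. The last claim follows from Lemma~\ref{lem:bounded}.
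\end{proof}

\noindent
The tolerance $\theta_k$ stays away from zero exactly when $\ell_\infty<\infty$. Bounded exact proximal point sequences of a convex function have finite length because they are self-contracted \cite{DDDL}. Our iterates are inexact, and they may move uphill infinitely often. We absorb the errors in an additional coordinate and remove the uphill moves one at a time, starting from the last.

\begin{lemma}\label{lem:chain}
Let $\sigma:=1/(8K_n)$, $y_0,\dots,y_N\in\dom F$, $s_k:=\|y_{k+1}-y_k\|$ and $\eta_k\ge0$. Call $k$ an ascent if $F(y_{k+1})>F(y_k)$. Suppose that, for all $k<N$,
\begin{enumerate}[(a)]
\item $\|y_{k+1}-z\|\le\|y_k-z\|+\sigma s_k+\eta_k$ for every $z$ with $F(z)\le F(y_{k+1})$,
\item $s_k\le\eta_k$ if $k$ is an ascent.
\end{enumerate}
Let $u_k$ be the number of ascents in $\{0,\dots,k\}$ and $W:=\sum_{k<N}(3/2)^{u_k}\eta_k$. Then every $z$ with $F(z)\le\min_kF(y_k)$ satisfies
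\[
\sum_{k<N}s_k\le2K_n\|y_0-z\|+12K_nW.
\]
\end{lemma}

\begin{proof}
Suppose first that there is no ascent. Put $t_k:=\sum_{k\le i<N}(\sigma s_i+\eta_i)$ and $P_k:=(y_k,t_k)$ for $k\le N$, and put $P_{N+1}:=(z,0)$. By (a), these points are self-contracted for the norm $\|x\|+|t|$. Theorem~\ref{thm:ST} gives $\sum s_k\le K_n(\|y_0-z\|+\sigma\sum s_k+\sum\eta_k)$, and therefore
\begin{equation}\label{eq:monotone}
\sum_{k<N}s_k\le2K_n\Big(\|y_0-z\|+\sum_{k<N}\eta_k\Big).
\end{equation}

Now suppose that there are $m\ge1$ ascents, and let $a$ be the last one. Let $b$ be the first index after $a$ with $F(y_b)\le F(y_a)$, or $b:=N+1$ if there is none. Then $b\ge a+2$. Define
\[
\eta':=\sum_{k=a}^{b-2}\eta_k,\qquad S':=\sum_{k=a+1}^{b-2}s_k,\qquad D:=\|y_{b-1}-y_a\|.
\]
Note that $\eta'\le(2/3)^mW$. The sequence $y_{a+1},\dots,y_{b-1}$ has no ascent, and its values exceed $F(y_a)$. Applying \eqref{eq:monotone} to it with $y_a$ in place of $z$, and using $s_a\le\eta_a$, gives $S'\le2K_n\eta'$. Summing (a) with $y_a$ in place of $z$ then gives $D\le\eta'+\sigma S'\le\frac54\eta'$.

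Delete the points $y_{a+1},\dots,y_{b-1}$. If $b\le N$, this creates a step from $y_a$ to $y_b$, which is not an ascent and has length $s^*\ge s_{b-1}-D$. Every $z'$ with $F(z')\le F(y_b)$ satisfies
\[
\|y_b-z'\|\le\|y_{b-1}-z'\|+\sigma s_{b-1}+\eta_{b-1}\le\|y_a-z'\|+\sigma s^*+(1+\sigma)D+\eta_{b-1}.
\]
Since $(1+\sigma)D\le\frac32\eta'$, the new step satisfies (a) with the error $\frac32\eta'+\eta_{b-1}$. Its weight is $(3/2)^{m-1}$, whereas the steps it replaces had weight $(3/2)^m$.

In both cases, the shortened sequence satisfies the hypotheses, has $m-1$ ascents, and has no larger $W$. The length has decreased by at most
\[
s_a+S'+D\le5K_n\eta'\le5K_n(2/3)^mW.
\]
Removing all ascents in this way decreases the length by at most $10K_nW$. Applying \eqref{eq:monotone} to the remaining sequence completes the proof.
\end{proof}

\begin{theorem}\label{thm:length}
Let Assumption~\ref{ass:general} hold with convex $f$ and $S^*\ne\emptyset$. Then $\ell_\infty\le27K_nR$.
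\end{theorem}

\begin{proof}
Let $k_0$ be the first index with $\nu_0\ell_{k_0}\ge2\sqrt{K_n}$. If there is none, the claim follows from $1/\nu_0\le R/4$. Otherwise $\ell_{k_0}\le(2\sqrt{K_n}+\frac43)/\nu_0\le K_nR$, and $2\theta_k\le1/(8K_n)$ for all $k\ge k_0$.

Consider any finite segment of the iterates that starts at $x^{k_0}$. Assign the error $0$ to accurate iterations and the error $\|d^k\|$ to inaccurate ones. Hypothesis (a) of Lemma~\ref{lem:chain} follows from \eqref{eq:weak} and \eqref{eq:fejer}. Hypothesis (b) holds because every ascent is inaccurate. By \eqref{eq:geometric},
\[
W\le\frac8{3\nu_0}\sum_{j\ge1}(3/4)^j=\frac8{\nu_0}\le2R.
\]
Taking $z=z^*$, we see that the segment has length at most $26K_nR$.
\end{proof}

\noindent
In the nonconvex case, the usual {\L}ojasiewicz argument (see, e.g., \cite{AMA}) can be adapted, because the uphill moves decay geometrically. The following result covers Student's $t$-regression with an $\ell_1$ or group regularizer.

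\begin{theorem}\label{thm:subanalytic}
Let Assumption~\ref{ass:general} hold, and let $F$ be level-bounded and satisfy the hypotheses of Theorem~\ref{thm:BDL}. Then $\ell_\infty<\infty$, and $\{x^k\}$ converges to a point of $S^*$.
\end{theorem}

\begin{proof}
The iterates are bounded by Theorem~\ref{thm:liminf}, so $F(x^k)$ has a limit $\bar F$ by Lemma~\ref{lem:bounded}. Put $t_k:=F(x^k)-\bar F$. The accumulation points form a compact set on which $F=\bar F$. Near the stationary ones, Theorem~\ref{thm:BDL} applies. Near the others, the subgradients are bounded away from zero. A finite cover therefore gives $\vartheta\in(0,1)$ such that $|t_k|\le1$ and $|t_k|^\vartheta\le C\|w^k\|$ for large $k$. Here and below, $C$ denotes constants independent of $k$.

Let $\alpha:=(1-\vartheta)/2$ and $\chi(t):=\sign(t)|t|^\alpha$. For large $k\in\cA$, put $h:=t_k-t_{k+1}>0$ and $m:=\max\{|t_k|,|t_{k+1}|\}$. Then $\chi(t_k)-\chi(t_{k+1})\ge\alpha hm^{\alpha-1}$. If $|t_{k+1}|\ge m/2$, Lemma~\ref{lem:basic}(e) gives
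\[
\|d^k\|\le Chm^{-\vartheta}\le Chm^{\alpha-1}.
\]
Otherwise $m=|t_k|$ and $h\ge m/2$, so \eqref{T2} and $\mu_k\ge\nu_0\|w^k\|$ give
\[
\|d^k\|^2\le Chm^{-\vartheta}\le2C(hm^{\alpha-1})^2.
\]
In both cases, $\|d^k\|\le C(\chi(t_k)-\chi(t_{k+1}))$.

For $k\in\cI$, Lemma~\ref{lem:bounded} gives $\chi(t_{k+1})-\chi(t_k)\le2(t_{k+1}-t_k)_+^\alpha\le C\|d^k\|^\alpha$. These bounds are summable by \eqref{eq:geometric}. Telescoping shows that $\sum_{k\in\cA}\|d^k\|<\infty$, and hence $\ell_\infty<\infty$. The limit is stationary by Theorem~\ref{thm:liminf}.
\end{proof}

\section{Global Rates of Convergence}

The ball in Theorem~\ref{thm:convex} does not depend on the smoothness of $f$. We may therefore use smoothness constants on a slightly larger ball without circularity.

\begin{assumption}\label{ass:rate}
The function $f$ is convex and $C^2$, $S^*\neq\emptyset$, and $H_k=\nabla^2f(x^k)$. One of the following holds for all $x,y\in B_{2R}(z^*)$.
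\begin{enumerate}[(a)]
\item $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^{s-2}$ with $s\in[2,3]$.
\item $f$ is $C^3$ and $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|^{s-3}$ with $s\in(3,4]$.
\item $f$ is $C^3$ and $|\nabla^3f(x)[d,d,u]|\le M\|u\|\langle d,\nabla^2f(x)d\rangle$ for all $d,u\in\R^n$.
\end{enumerate}
In cases (a) and (b), put $p:=1/(s-1)$ and $M:=L^p$. In case (c), put $p:=0$. Finally, $\delta\ge1-p$.
\end{assumption}

\noindent
A locally Lipschitz Hessian gives $p=\frac12$, and a locally Lipschitz third derivative gives $p=\frac13$. Condition (c) is quasi-self-concordance \cite{Bach,Doi}, which holds for logistic regression. The choice $\delta=1$ is admissible in all cases. The treatment of (b) in the next proof uses convexity to bound the third derivative, as in \cite{DMN}.

\begin{lemma}\label{lem:accurate}
Let Assumption~\ref{ass:rate} hold and put $\lambda_k:=R^{-1}+M\|w^k\|^{-p}$. If $\theta_k\mu_k\ge2\lambda_k\|w^k\|$, then $k\in\cA$.
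\end{lemma}

\begin{proof}
We drop the index $k$ and put $\tau:=1/\lambda\le R$. Lemma~\ref{lem:basic}(a) gives $\|d\|\le\frac23\theta\tau\le\tau$ and $\langle d,Hd\rangle\le\|w\|\|d\|$. By Lemma~\ref{lem:basic}(d), it suffices to prove
\begin{equation}\label{eq:goal}
\|e\|\le2\|w\|\|d\|/\tau.
\end{equation}
In cases (a) and (b), the definition of $\tau$ gives $L\tau^{s-1}\le\|w\|$. In case (a), $\|e\|\le L\|d\|^{s-1}\le L\tau^{s-2}\|d\|$, which proves \eqref{eq:goal}.

In case (b), let $u$ be a unit vector. The points $x\pm\tau u$ lie in $B_{2R}(z^*)$, so
\[
0\le\langle d,\nabla^2f(x\pm\tau u)d\rangle\le\langle d,Hd\rangle\pm\tau\nabla^3f(x)[d,d,u]+L\tau^{s-2}\|d\|^2.
\]
Thus $\|\nabla^3f(x)[d,d,\cdot]\|\le\|w\|\|d\|/\tau+L\tau^{s-2}\|d\|$. Taylor's formula gives $\|e\|\le\frac12\|\nabla^3f(x)[d,d,\cdot]\|+\frac12L\|d\|^{s-1}$, and \eqref{eq:goal} follows.

In case (c), let $h(t):=\langle d,\nabla^2f(x+td)d\rangle$. Since $M\|d\|\le1$, we have $h'\le h$ on $[0,1]$. Hence
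\[
\|e\|\le M\int_0^1(1-t)h(t)\,dt\le Mh(0)\int_0^1(1-t)\exp(t)\,dt\le M\|w\|\|d\|.
\]
As $M\le1/\tau$, this proves \eqref{eq:goal}.
\end{proof}

\noindent
Let $L_1$ be the maximum of $\|\nabla^2f\|$ on $B_R(z^*)$. For $\varepsilon\in(0,1]$, define
\begin{gather*}
P:=\varepsilon^{\delta-1}+\frac{4M}{\nu_0}\varepsilon^{-p},\qquad
\Gamma:=1+\log\Big(2+\frac{\|w^0\|+L_1R}{\varepsilon}\Big),\\
T:=\Gamma\log(\nu_0R\Gamma P).
\end{gather*}
As $\varepsilon\to0$, we have $P=O(\varepsilon^{-p})$ and $T=O(\log^2(1/\varepsilon))$. The following is our main complexity estimate.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c$ with the following property. If Assumption~\ref{ass:rate} holds, $\varepsilon\in(0,1]$, and $\|w^k\|\ge\varepsilon$ for $k=0,\dots,N$, then
\[
N\le c\,\big(\nu_0R\min\{K_n,T\}\big)^3P+cT.
\]
\end{theorem}

\begin{proof}
Let $J$ be the number of inaccurate iterations $k<N$, so that $\nu_N=2^J\nu_0$. We will use the bounds $\nu_0R\ge4$, $\|d^k\|\le R/3$, $\|e^k\|\le L_1R$ and $F(x^k)-F^*\le R\|w^k\|$.

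\emph{Step 1: the regularization.} Let $k<N$ be inaccurate. Lemma~\ref{lem:accurate} gives $\theta_k\mu_k<2\|w^k\|/R+2M\|w^k\|^{1-p}$. Dividing by $\max\{\|w^k\|,\|w^k\|^\delta\}$ and using $1-p-\delta\le0$, we get
\begin{equation}\label{eq:nu}
\theta_k\nu_k<\nu_0/2+2M\varepsilon^{1-p-\delta}.
\end{equation}
Applying this to the last such $k$ gives $\nu_N\le\theta_N^{-1}(\nu_0+4M\varepsilon^{1-p-\delta})$. This bound also holds if $J=0$. It follows that
\begin{equation}\label{eq:Q}
2^J\le4\omega_N^2P,\qquad\frac{\mu_k}{\|w^k\|}\le\nu_N\varepsilon^{\delta-1}\le4\nu_0\omega_N^2P\quad\text{for all }k<N.
\end{equation}

\emph{Step 2: the number of iterations.} Let $k<N$. If $k\in\cA$, Lemma~\ref{lem:basic}(e) and $\log t\le t-1$ give
\[
\log\frac{\|w^{k+1}\|}{\|w^k\|}\le\frac32\,\frac{\mu_k\|d^k\|}{\|w^k\|}-1.
\]
If $k\in\cI$, Lemma~\ref{lem:basic}(a),(b) give $\|w^{k+1}\|\le2\|w^k\|+L_1R$, so this logarithm is at most $\Gamma-1$. The sum of all these logarithms is at least $\log(\varepsilon/\|w^0\|)\ge-\Gamma$. With \eqref{eq:Q}, we conclude that
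\begin{equation}\label{eq:count}
N\le\frac32\sum_{k<N}\frac{\mu_k\|d^k\|}{\|w^k\|}+\Gamma(J+1)\le6\omega_N^3P+\Gamma(J+1).
\end{equation}

\emph{Step 3: the length of the path.} Put $D_k:=F(x^k)-F^*+\varepsilon R$. Then $\varepsilon R\le D_k\le2R\|w^k\|$ for $k\le N$. For accurate $k<N$, Lemma~\ref{lem:basic}(e) gives $D_k/D_{k+1}\ge1+\|d^k\|/(12R)$. Since $\|d^k\|\le R/3$, this implies
\[
\|d^k\|\le13R\log(D_k/D_{k+1}).
\]
For inaccurate $k<N$, Lemma~\ref{lem:basic}(c) gives $D_{k+1}\le D_k+L_1R^2$, so $\log(D_{k+1}/D_k)\le\Gamma-1$. We also have $\log(D_0/D_N)\le\Gamma-1$, and the inaccurate steps have total length at most $R$. Summation yields $\ell_N\le13R\Gamma(J+1)$, and hence
\[
\omega_N\le14\nu_0R\Gamma(J+1).
\]
Insert this into the first bound of \eqref{eq:Q} and use $(J+1)^2\le7\cdot2^{J/2}$. The result is $2^{J/2}\le5488(\nu_0R\Gamma)^2P$. As $\nu_0R\Gamma\ge4$ and $P\ge1$, there is an absolute constant $c'$ with $\Gamma(J+1)\le c'T$. Thus $\omega_N\le14c'\nu_0RT$. Theorem~\ref{thm:length} also gives $\omega_N\le28\nu_0RK_n$. The claim now follows from \eqref{eq:count}.
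\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:rate} hold.
\begin{enumerate}[(i)]
\item In cases (a) and (b), $\min_{j\le k}\|w^j\|$ and $\min_{j\le k}F(x^j)-F^*$ are $o(k^{-(s-1)})$.
\item In these cases, if $\delta=1-p$, then $\cI$ is finite and $F(x^k)-F^*=o(k^{-(s-1)})$.
\item In case (c), $\cI$ is finite and $\|w^{k+1}\|/\|w^k\|\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:length}, $\{\omega_k\}$ is bounded. By Theorem~\ref{thm:liminf}, $\varepsilon_N:=\min_{j\le N}\|w^j\|\to0$. Fix $k_0$ and apply \eqref{eq:Q} and \eqref{eq:count} with $\varepsilon=\varepsilon_N$, estimating the first $k_0$ summands by Lemma~\ref{lem:basic}(a). This gives
\[
N\le2k_0+C\varepsilon_N^{-p}(\ell_\infty-\ell_{k_0})+O(\log^2(1/\varepsilon_N)),
\]
with $C$ independent of $N$ and $k_0$. If $p>0$, then $\limsup_NN\varepsilon_N^p\le C(\ell_\infty-\ell_{k_0})$. Letting $k_0\to\infty$ and using $F(x^j)-F^*\le R\|w^j\|$ proves (i).

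If $\delta=1-p$, which includes case (c), the right-hand side of \eqref{eq:nu} does not depend on $\varepsilon$. So $\{\nu_k\}$ is bounded, $\cI$ is finite, and $\{F(x^k)\}$ is eventually decreasing. The indices that attain $\varepsilon_k$ tend to infinity. Hence $F(x^k)-F^*\le R\varepsilon_k$ for large $k$, which proves (ii). In case (c) we have $\delta=1$, and Lemma~\ref{lem:basic}(e) gives $\|w^{k+1}\|/\|w^k\|\le\frac32\nu_k\|d^k\|$ for large $k$. This tends to zero.
\end{proof}

\section{Local Superlinear Convergence}

We now return to weakly convex $f$ and show that the method retains fast local convergence under an error bound.

\begin{assumption}\label{ass:local}
\begin{enumerate}[(a)]
\item $\ell_\infty<\infty$, and the limit $x^*$ of $\{x^k\}$ belongs to a closed set $X^*\subseteq S^*$.
\item Near $x^*$, the Hessian $\nabla^2f$ exists and is $L$-Lipschitz. Moreover, $\|H_k-\nabla^2f(x^k)\|\le L\dist(x^k,X^*)$ for all large $k$.
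\item There are $\beta>0$ and $q\in[\delta,1]$ with $q+\delta>1$ such that $\beta\dist(x,X^*)\le\|r(x)\|^q$ for all $x\in\dom\varphi$ near $x^*$.
\end{enumerate}
\end{assumption}

\noindent
Finite length is guaranteed in the settings of Theorems~\ref{thm:length} and \ref{thm:subanalytic}. For convex $f$, one takes $X^*=S^*$ and $H_k=\nabla^2f(x^k)$. For $f(x)=\psi(Ax-b)$ with $\nabla^2\psi$ locally Lipschitz, the convexified Hessian of \cite{LPWY,vDK} satisfies (b) when $X^*$ is their set of strongly stationary points; see \cite[Lemma~4.4]{LPWY}. The step estimate in the next proof follows these papers.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:general} and \ref{ass:local}, the set $\cI$ is finite, $w^k\to0$, and
\[
\|w^{k+1}\|=O(\|w^k\|^{q+\delta}),\qquad\|x^k-x^*\|=O(\|w^k\|^q).
\]
In particular, $\{\|w^k\|\}$ converges Q-quadratically if $q=\delta=1$.
\end{theorem}

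\begin{proof}
Let $k$ be large, let $\tilde x$ be a point of $X^*$ nearest to $x^k$, and put $D:=\|x^k-\tilde x\|$. By \eqref{eq:rw} and $\delta\le q\le1$,
\begin{equation}\label{eq:muD}
\mu_k\ge\nu_k\|w^k\|^q\ge\nu_k\beta D.
\end{equation}
Since $\tilde x\in S^*$, the vector $u:=\nabla f(x^k)+(H_k+\mu_kI)(\tilde x-x^k)-\nabla f(\tilde x)$ belongs to $\partial\hat q_k(\tilde x)$. It satisfies $\|u\|\le\frac32LD^2+\mu_kD$. The strong convexity of $\hat q_k$ gives $\mu_k\|x^{k+1}-\tilde x\|\le\|u\|+\|v^k\|$. Using \eqref{eq:muD} and $\|v^k\|\le\frac14\mu_k\|d^k\|$, we obtain
\[
\|d^k\|\le c_1D,\qquad c_1:=\frac43\Big(2+\frac{3L}{2\beta\nu_0}\Big).
\]

Put $c_2:=L(1+c_1/2)$. Taylor's formula and Assumption~\ref{ass:local}(b) give $\|e^k\|\le c_2D\|d^k\|$ and
\[
f(x^{k+1})-f(x^k)\le\langle\nabla f(x^k),d^k\rangle+\tfrac12\langle d^k,H_kd^k\rangle+c_2D\|d^k\|^2.
\]
Adding the subgradient inequality for $\varphi$ that comes from \eqref{eq:subgrad} yields
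\[
F(x^{k+1})-F(x^k)\le\big(c_2D-\tfrac34\mu_k\big)\|d^k\|^2.
\]
Hence both tests hold if $c_2D\le\theta_k\mu_k$. By \eqref{eq:muD}, this is the case once $\nu_k\ge c_2/(\beta\inf_j\theta_j)$. Therefore $\cI$ is finite, and $\nu_k$ is eventually a constant $\nu$.

For large $k$ with $\|w^k\|\le1$, Lemma~\ref{lem:basic}(e) now gives
\[
\|w^{k+1}\|\le\frac{3\nu c_1}{2\beta}\|w^k\|^{q+\delta}.
\]
Since $q+\delta>1$ and $\liminf_k\|w^k\|=0$, it follows that $w^k\to0$ and that this estimate holds for all large $k$. Summing $\|d^j\|\le c_1\|w^j\|^q/\beta$ over $j\ge k$ proves the bound on $\|x^k-x^*\|$.
\end{proof}

\section{Counterexamples}

In this section, $n=1$ and $\varphi=0$. The iteration with exact subproblem solutions reads
\begin{equation}\label{eq:oneD}
x^{k+1}=x^k-\frac{f'(x^k)}{[f''(x^k)]_++\mu_k}.
\end{equation}
We first show that weak convexity cannot be removed from Theorem~\ref{thm:liminf} by designing a better deterministic rule. The construction is in the spirit of the divergence examples for gradient descent in \cite{PB}.

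\begin{theorem}\label{thm:impossible}
Consider any deterministic rule that chooses $\mu_k>0$ from $x^0,\dots,x^k$ and the values of $f$ and all its derivatives at these points. There is a coercive $f\in C^\infty(\R)$ for which \eqref{eq:oneD}, started at $x^0=0$, satisfies $f'(x^k)=-1$ for all $k$.
\end{theorem}

\begin{proof}
We construct $f_m\in C^\infty(\R)$ and $a_m\in[m,2m]$ such that $f_m(x)=3m-x$ for $x\ge a_m$, and $f_m'=-1$ at every iterate generated for $f_m$. These iterates are then strictly increasing. We start with $f_0(x):=-x$ and $a_0:=0$.

Suppose that the iterates for $f_m$ are bounded above by some $b\ge a_m$. Add to $f_m$ a smooth function that vanishes on $(-\infty,b+1]$ and grows quadratically at $+\infty$. The sum is coercive and generates the same iterates, so we are done.

Otherwise only finitely many iterates lie in $(a_m+1,a_m+2)$. Choose a nondegenerate interval $[a',a_{m+1}]$ in this set that contains no iterate. Obtain $f_{m+1}$ by adding to $f_m$ a smooth nondecreasing function that equals $0$ on $(-\infty,a']$ and $3$ on $[a_{m+1},\infty)$. The iterates are unchanged up to and including the first one beyond $a_{m+1}$. From there they continue to move to the right, where $f_{m+1}'=-1$. So $f_{m+1}$ has the required properties.

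If the construction never stops, let $f:=\lim_mf_m$. This function agrees with $f_m$ on $(-\infty,a_m+1]$, so it is smooth. It equals $-x$ for $x\le0$, and $f\ge3m-a_{m+1}\ge m-2$ on $[a_m,a_{m+1}]$. Thus $f$ is coercive. Every finite initial segment of its iterates is also generated by $f_m$ for large $m$. Hence $f'(x^k)=-1$ for all $k$.
\end{proof}

\noindent
Even for convex functions, estimating the Lipschitz constant of the Hessian from the latest step is not enough.

\begin{example}\label{ex:cycle}
The heuristic AdaN+ \cite{Mis} starts from two points $x^0\neq x^1$ and $h_0:=|e^0|/|d^0|^2$. For $k\ge1$, it uses \eqref{eq:oneD} with
\[
\mu_k=\sqrt{h_k|f'(x^k)|},\qquad h_k=\max\big\{|e^{k-1}|/|d^{k-1}|^2,\ h_{k-1}/2\big\}.
\]
Let $f$ be a convex $C^\infty$ function with $f(x)=|x|$ for $|x|\ge1$. Its Hessian is globally Lipschitz. Put $t:=4-2\sqrt2>1$, $x^0:=-t$ and $x^1:=8-t$. Then $h_0=h_1=1/32$, so $x^2=x^1-4\sqrt2=t$. Next, $e^1=0$ and $h_2=1/64$, so $x^3=t-8$ and $h_3=1/32$. By symmetry, the iterates cycle through $-t$, $8-t$, $t$, $t-8$ forever.
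\end{example}

\section{Final Remarks}

For weakly convex problems that are bounded below, the regularization parameter alone can globalize the proximal Newton method. For general smooth problems, no deterministic choice of it can. On solvable convex problems, accepting every step is compatible with the convergence exponents of the backtracking method in \cite{DMN}, under local smoothness only.

Our results are theoretical, and we have not tested the method numerically. Its steps have length at most $4/(3\nu_0)$, and Theorem~\ref{thm:rate} suggests taking $1/\nu_0$ comparable to the distance from $x^0$ to the solution set. We do not know whether the factor $\min\{K_n,T\}^3$ in that theorem can be removed, and we have proved no global rate for nonconvex $f$.

\end{document}
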